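\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The attractor capacity of one and two anti-Hebbian synapses in a Hebbian network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many stable equilibria a few anti-Hebbian synapses can sustain in a recurrent network whose other synapses are all Hebbian. The network has logistic neurons, ongoing pairwise learning and no external input. Its size, directed wiring, decay rates and Hebbian strengths are unrestricted. With no anti-Hebbian synapse, there is one globally stable equilibrium. With a single one, of strength $\kappa$ relative to the decay rates, multistability is possible exactly when $\kappa>\kappa_0\approx0.4662$. As $\kappa\to\infty$, the largest possible number of stable equilibria is $\kappa^{\gamma}$ up to logarithmic factors, where $\gamma\approx2.7327$ is given by an explicit equation. With two anti-Hebbian synapses of a fixed, sufficiently large strength, the number is unbounded. The networks that attain these counts are finely tuned, and the neurons that receive their anti-Hebbian synapses are slow.
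\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} recurrent network whose synapses keep learning has no fixed weight matrix in which memories could be written. Its stable states are joint configurations of activities and weights, and they are determined by the learning and decay rates. Gong, Chen and Ching \cite{gong} studied how the sign of the learning rates affects these states. For two symmetrically coupled neurons with unit decay rates, they found a unique equilibrium under Hebbian learning and a pitchfork bifurcation at the anti-Hebbian rate $-123.72$. They also simulated two subnetworks joined at a ``choke point'', where lowering the learning rates of just two synapses produced additional equilibria. This suggests a question. How many attractors can one or two anti-Hebbian synapses sustain, if the rest of the network is Hebbian but otherwise arbitrary?

Earlier analyses of coupled neural and synaptic dynamics address other regimes. Symmetric Hebbian networks have an energy function \cite{dong}. Contraction theory gives conditions that exclude multistability \cite{kozachkov,centorrino}; those of \cite{centorrino} restrict the in-degree and the largest synaptic strength. Mean-field theory describes large random networks \cite{clark}. In threshold networks, arbitrarily many stable equilibria can be created by choosing the response function \cite{avram}, whereas ours is fixed. We know of no earlier bound on the number of equilibria of the model in \cite{gong} that covers the multistable regime and is independent of the network size.

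We work with that model, which has logistic activation and no external input, and which allows directed synapses and self-connections. The strength of a synapse is its absolute learning rate divided by its own decay rate and that of the receiving neuron. Let $\cM_d(\kappa)$ be the supremum of the number of exponentially stable equilibria over all networks with at most $d$ anti-Hebbian synapses, each of strength at most $\kappa$. We show that $\cM_0=1$, and that $\cM_1(\kappa)=1$ exactly when $\kappa\le\kappa_0\approx0.4662$. Our main result is that, for all sufficiently large $\kappa$,
\begin{equation}\label{main}
\frac{\kappa^{\gamma}}{(\log\kappa)^{22}}\le \cM_1(\kappa)\le C\kappa^{\gamma}\log\kappa,
\qquad \cM_2(\kappa)=\infty .
\end{equation}
Here $\gamma=\pi/(4\alpha)\approx2.7327$, where $\alpha\approx0.28741$ is the root in $(0,\pi/6)$ of
\begin{equation}\label{alpha}
4\alpha\cot3\alpha=\log\frac{\sin3\alpha}{\sin\alpha}.
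\end{equation}
The upper bound counts all equilibria and holds for all decay rates. The lower bounds use tuned Hebbian strengths and one slow neuron for each anti-Hebbian synapse. They need only a bounded number of neurons per stable equilibrium.

Several of our tools come from elsewhere. The treatment of purely Hebbian networks is the standard contraction argument for subhomogeneous maps \cite{lemmens}, which has been applied to networks with static weights \cite{sittoni}. Opening a feedback loop around a monotone subsystem follows Angeli, Enciso and Sontag \cite{angeli,enciso}. Complex singularities of sigmoid networks have been used to prove identifiability \cite{fefferman,vlacic}, and Fourier representations by a hidden layer go back to \cite{irie}. The new ingredient behind the exponent is a sector of the complex plane, of half-angle exactly $\alpha$, to which the steady-state response of every Hebbian network extends holomorphically.

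Section II introduces the model and reduces it to the neurons that receive anti-Hebbian synapses. Section III determines the onset of multistability and proves the upper bound. Section IV constructs the networks for the lower bounds. Section V concludes, and two longer proofs are in the Appendix.

\section{Mathematical model of RNN with few anti-Hebbian synapses}
\subsection{Neural and synaptic dynamics}
The recurrent neural network (RNN) of \cite{gong} is
\begin{equation}\label{model}
\dot x_i=-a_ix_i+\sum_{j=1}^n w_{ij}\phi(x_j),\qquad
\dot w_{ij}=-b_{ij}w_{ij}+c_{ij}\phi(x_i)\phi(x_j),
\end{equation}
with $a_i,b_{ij}>0$ and $\phi(x)=1/(1+e^{-x})$. The synapse from $j$ to $i$ is \emph{Hebbian} if $c_{ij}>0$ and \emph{anti-Hebbian} if $c_{ij}<0$. If $c_{ij}=0$, it is absent and $w_{ij}\equiv0$. Put $K_{ij}=c_{ij}/(a_ib_{ij})$ and call $|K_{ij}|$ the \emph{strength} of the synapse. With $v_{ij}=w_{ij}/a_i$, the system becomes
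\begin{equation}\label{scaled}
\dot x_i=a_i\Big(-x_i+\sum_j v_{ij}\phi(x_j)\Big),\qquad
\dot v_{ij}=b_{ij}\big(-v_{ij}+K_{ij}\phi(x_i)\phi(x_j)\big).
\end{equation}
Its equilibria correspond one-to-one to the solutions of
\begin{equation}\label{eq}
h(x_i)=\sum_jK_{ij}\phi(x_j)^2,\qquad h(x):=x/\phi(x).
\end{equation}
We call $\phi(x_i)$ the \emph{rate} of neuron $i$, its square the \emph{output}, and the sum in \eqref{eq} the \emph{drive}.

The minimum of $1+e^x-\frac{10}3x$ is $\frac{13}3-\frac{10}3\log\frac{10}3>0$. Hence
\begin{equation}\label{eta}
\eta(x):=\frac{x\phi'(x)}{\phi(x)}=x(1-\phi(x))\le0.3\qquad(x\in\R).
\end{equation}
In particular $h'=(1-\eta)/\phi>0$, and $h$ is an analytic diffeomorphism of $\R$. A neuron with drive $y$ therefore has output $\psi(y):=\phi(h^{-1}(y))^2$. From $\psi'=2\phi^3(1-\phi)/(1-\eta)$ we obtain
\begin{equation}\label{psi}
\psi(0)=\tfrac14,\qquad\psi'(0)=\tfrac18,\qquad \lim_{y\to+\infty}e^y\psi'(y)=2 .
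\end{equation}
Throughout, $C$ denotes a positive absolute constant that may change from line to line.

\subsection{Reduction to the target neurons}
Suppose that all anti-Hebbian synapses end on neurons $1,\dots,d$, which we call \emph{targets}. Replace their rates by constants $p_1,\dots,p_d>0$. The other neurons, together with their incoming synapses, then form a \emph{Hebbian module} with input $p$.

\begin{lemma}\label{module}
A Hebbian module has a unique equilibrium. It depends analytically on $p$, attracts all trajectories, and has a Hurwitz Jacobian. Its outputs $Q_i(p)$ lie in $[1/4,1)$. If $d=1$, then $0\le pQ_i'(p)\le2Q_i(p)$.
\end{lemma}
\begin{proof}
A neuron without incoming synapses decays exponentially to $0$, so we may treat it as a further input with rate $1/2$. Write $\phi_j$ for the rate of neuron $j$, whether it is an input or not. Equilibria are the fixed points of the positive, order-preserving map
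\[
T_p(x)_i=\phi_i\sum_jK_{ij}\phi_j^2 .
\]
Put $\pi_{ij}=K_{ij}\phi_j^2/\sum_kK_{ik}\phi_k^2$. For $x>0$ we have $\partial\log T_p(x)_i/\partial\log x_j=\eta(x_j)(\delta_{ij}+2\pi_{ij})$. This matrix is nonnegative, with row sums at most $0.9$. So $T_p$ is a contraction in logarithmic coordinates. It has a unique fixed point $x(p)>0$, which is analytic by the implicit function theorem.

Trajectories are bounded. By \eqref{scaled}, their componentwise upper and lower limits satisfy $\overline x\le T_p(\overline x)$ and $\underline x\ge T_p(\underline x)>0$. Iterating $T_p$ gives $\overline x\le x(p)\le\underline x$. Thus the neurons converge, and so do the weights.

The Jacobian of the module has nonnegative off-diagonal entries. Apply it to the positive vector with components $x_i$ and $\frac23v_{ij}$, taken at the equilibrium. The resulting components are at most $a_ix_i(-1+\frac23+0.3)<0$ and $b_{ij}v_{ij}(-\frac23+0.6)<0$. Hence the Jacobian is Hurwitz.

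Finally, let $d=1$ and $e_i=d\log\phi_i/d\log p$. Then $e_1=1$, and $e_i=\eta(x_i)(e_i+2\sum_j\pi_{ij}e_j)$ for the non-input neurons. The Neumann series gives $e_i\ge0$. For these neurons we also have $e_i\le0.9\max_je_j$, so the maximum is $e_1=1$.
\end{proof}

Taking $d=0$ shows that every purely Hebbian network is globally stable, so $\cM_0=1$.

For $d\ge1$, write $p_l=e^{t_l}$, and set $Q_l=p_l^2$ for the targets. If $\phi(x)=e^t$, then $h(x)$ equals
\[
f(t):=e^{-t}\big(t-\log(1-e^t)\big),\qquad t<0 .
\]
By Lemma \ref{module}, the equilibria of \eqref{model} correspond one-to-one to the zeros in $(-\infty,0)^d$ of
\begin{equation}\label{F}
F_l(t)=\sum_jK_{lj}Q_j(p)-f(t_l),\qquad l=1,\dots,d .
\end{equation}

\begin{lemma}\label{slow}
Suppose that $DF$ is symmetric and negative definite at a zero of $F$. Let the targets have decay rate $a_l=\varepsilon$, and keep $K$ and all other decay rates fixed. Then the corresponding equilibrium is exponentially stable for all small $\varepsilon>0$.
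\end{lemma}
\begin{proof}
With $x_1,\dots,x_d$ listed first, the Jacobian of \eqref{scaled} has the form
$\left(\begin{smallmatrix}\varepsilon J_{11}&\varepsilon J_{12}\\J_{21}&J_{22}\end{smallmatrix}\right)$.
Such a matrix is Hurwitz for small $\varepsilon$ if $J_{22}$ and $J_{11}-J_{12}J_{22}^{-1}J_{21}$ are Hurwitz \cite[Ch.~2]{kokotovic}. Here $J_{22}$ is block triangular. Its diagonal blocks are the Jacobian of the module and the numbers $-b_{lj}$ for the synapses onto targets. The Schur complement is the Jacobian in $x$ of the reduced field $(p_lF_l)_l$, namely $\diag(p_l)\,DF\,\diag(1-p_l)$. This is similar to a symmetric negative definite matrix.
\end{proof}

\section{Main results for a single target}
In this section all anti-Hebbian synapses end on neuron $1$, and their strengths sum to at most $\kappa>0$. This includes the case of a single synapse. Write $x=x_1$ and $p=\phi(x)$, and split the drive of the target as
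\[
G=G^+-G^-,\qquad G^\pm(p)=\sum_j\max(\pm K_{1j},0)\,Q_j(p).
\]
Then $F=G(p)-h(x)$. For $0<p<1$, Lemma \ref{module} gives
\begin{equation}\label{Gpm}
0\le p\,(G^\pm)'\le2G^\pm,\qquad 0\le G^-<\kappa .
\end{equation}

\subsection{Onset of multiple equilibria}
Define
\[
\Lambda(x):=\frac{h'(x)}{2(1-\phi(x))}-h(x)=(1-3\eta(x))(1+\cosh x),\qquad
\kappa_0:=\min_{\R}\Lambda\approx0.4662 .
\]
By \eqref{eta}, $\Lambda(x)\ge e^{|x|}/20$. The minimum is attained at a positive $x$, since $\Lambda(1)<2\le\Lambda(x)$ for $x\le0$. At a zero of $F$ we have $G^+<h+\kappa$. So \eqref{Gpm} gives, at every zero,
\begin{equation}\label{cross}
\frac{dF}{dx}\le2(1-p)G^+-h'<2(1-p)\big(\kappa-\Lambda(x)\big).
\end{equation}

\begin{theorem}\label{onset}
A network with a single target and total anti-Hebbian strength at most $\kappa_0$ has exactly one equilibrium. For each $\kappa>\kappa_0$, some two-neuron network with Hebbian self-connections, one anti-Hebbian synapse of strength $\kappa$, and a slow target has two exponentially stable equilibria.
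\end{theorem}
\begin{proof}
We have $F\to\mp\infty$ as $x\to\pm\infty$. If $\kappa=\kappa_0$, then \eqref{cross} shows that $F$ has negative derivative at every zero. So it has exactly one zero.

Now let $\kappa>\kappa_0$. Give neuron $2$ only a self-connection, so strong that $I:=\kappa Q_2>\kappa_0$. Put $K_{12}=-\kappa$. Then $F=\phi^2\,(K_{11}-\Theta)$, where
\[
\Theta=\frac{h+I}{\phi^2},\qquad \Theta'=\frac{2(1-\phi)(\Lambda-I)}{\phi^2}.
\]
At a minimizer of $\Lambda$ we have $\Theta>0$ and $\Theta'<0$. Also $\Theta\to\pm\infty$ as $x\to\pm\infty$. Choose for $K_{11}$ a regular value of $\Theta$ that is attained near this minimizer. Then $F$ has two zeros with negative derivative, and Lemma \ref{slow} applies.
\end{proof}

\subsection{Bound on the number of equilibria}
Above $\kappa_0$, we count the zeros of $F$ by passing to complex inputs. Let $S_\vartheta=\{z\ne0:|\arg z|<\vartheta\}$.

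First, \eqref{alpha} has exactly one root. Its left side minus its right side tends to $\frac43-\log3>0$ at $0$ and equals $-\log 2$ at $\pi/6$. The derivative of this difference is
\[
\frac{\sin4\alpha\sin3\alpha-12\alpha\sin\alpha}{\sin\alpha\sin^23\alpha}<0 .
\]
With $\alpha$ equal to this root, put
\[
x^\circ=4\alpha(\cot3\alpha+i)=\frac{4\alpha}{\sin3\alpha}e^{3i\alpha}.
\]

\begin{lemma}\label{sector}
On $\overline{S_{3\alpha}}$ we have $|\arg\phi|\le\alpha$, and $\arg\phi(x)=\alpha$ exactly when $x=x^\circ$. The equilibrium of any Hebbian module with one input extends holomorphically to $p\in S_\alpha$. There it satisfies $x_i(p)\in\overline{S_{3\alpha}}$ and $|Q_i(p)|\le C$.
\end{lemma}
\begin{proof}
Let $x=r+iy$ with $r\ge|y|\cot3\alpha$. Since $\re(1+e^{-x})>0$, the inequality $\arg\phi(x)\le\alpha$ is equivalent to $\im(e^{i\alpha}(1+e^{-x}))\ge0$, that is, to
\[
e^{-r}\sin(y-\alpha)\le\sin\alpha .
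\]
The positive local maxima of $e^{-|y|\cot3\alpha}\sin(y-\alpha)$ lie at $y=4\alpha+2\pi k$ and $y=-(\pi+2\alpha+2\pi k)$, for integers $k\ge0$. Their values are $e^{-|y|\cot3\alpha}\sin3\alpha$. The largest is at $y=4\alpha$, and it equals $\sin\alpha$ by \eqref{alpha}. Together with complex conjugation, this proves the first claim.

A product of three numbers in $\overline{S_\alpha}$ lies in $\overline{S_{3\alpha}}$, which is a convex cone. So, for $p\in S_\alpha$, the map $T_p$ preserves the set of vectors with components in $\overline{S_{3\alpha}}$. On this sector $\phi$ is bounded. The iterates $T_p^k(1,\dots,1)$ are therefore holomorphic and locally uniformly bounded in $p$. They converge for $p>0$, so by Vitali's theorem they converge on $S_\alpha$.
\end{proof}

Neither the sector nor the bound depends on the module. This is why the next estimate is independent of the network.

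\begin{theorem}\label{upper}
Let $\kappa\ge2$. A network with a single target and total anti-Hebbian strength at most $\kappa$ has at most $C\kappa^\gamma\log\kappa$ equilibria.
\end{theorem}
\begin{proof}
Put $p_-=1/(40\kappa)$. Every equilibrium has $p\ge p_-$, because $p<p_-$ implies $x<-1$ and $h(x)<-1/p<-\kappa$.

We may assume that there are at least two equilibria. Then $dF/dx\ge0$ at one of them, say at $x_*$, with rate $p_*$. By \eqref{cross}, $\Lambda(x_*)<\kappa$, so $|x_*|\le\log(20\kappa)$. It follows that
\[
G^+(p_-)\le G^+(p_*)\le h(x_*)+\kappa\le2\log(20\kappa)+\kappa\le5\kappa .
\]
All outputs $Q_j(p_-)$ are at least $p_-^2$. So the Hebbian strengths onto the target sum to at most $C\kappa^3$, and Lemma \ref{sector} gives
\begin{equation}\label{Gbound}
|G(p)|\le C\kappa^3(1+|p|^2)\qquad(p\in S_\alpha).
\end{equation}

Equilibria are the zeros of $\log\frac p{1-p}-pG(p)$. By Rolle's theorem, between any two of them lies a zero of
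\[
Z(p)=1-p(1-p)\big(G(p)+pG'(p)\big).
\]
This function is holomorphic on $S_\alpha$, and $Z(1)=1$. By \eqref{Gpm}, we also have $Z(p_-)\ge1-15\kappa p_->\frac12$.

Let $\sigma=\alpha/(1+1/\log\kappa)$ and $\widetilde Z(t)=Z(e^t)/(1+e^t)^4$. By \eqref{Gbound} and Cauchy's estimate in $t$, we have $|\widetilde Z|\le C\kappa^4$ on the strip $|\im t|<\sigma$. At both ends of the interval $[\log p_-,0]$ we have $|\widetilde Z|\ge1/32$.

Let $t_0$ be either end, and map the strip onto the unit disc by $t\mapsto\tanh(\pi(t-t_0)/4\sigma)$. Jensen's inequality and the bound $-\log\tanh y\ge2e^{-2y}$ give
\[
\sum_{\tau\in\R:\ \widetilde Z(\tau)=0}e^{-\pi|\tau-t_0|/2\sigma}\le C\log\kappa .
\]
Each zero in the interval is within $\frac12\log(40\kappa)$ of one end. Its term in the sum for that end is at least
\[
(40\kappa)^{-\gamma(1+1/\log\kappa)}\ge C^{-1}\kappa^{-\gamma}.
\]
So the interval contains at most $C\kappa^\gamma\log\kappa$ zeros.
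\end{proof}

\section{Implementation in networks with many attractors}
\subsection{Prescribing the drive of a target}
Our constructions use two kinds of auxiliary neurons, each receiving a drive $q>0$ from the targets. The first has a self-connection chosen so that its response is singular on the boundary of the sector in Lemma \ref{sector}.

By \eqref{alpha}, $e^{-x^\circ}=e^{-4i\alpha}\sin\alpha/\sin3\alpha$. This gives
\[
\phi(x^\circ)=\frac{\sin3\alpha}{\sin4\alpha}e^{i\alpha},\qquad
\eta^\circ:=\eta(x^\circ)=\frac{4\alpha}{\sin4\alpha}\cdot\frac{\sin\alpha}{\sin3\alpha}\approx0.47 .
\]
In particular, $\eta^\circ$ is real and lies in $(\frac13,1)$. Define
\begin{equation}\label{Kcirc}
K^\circ=\frac{1-\eta^\circ}{2\eta^\circ}\,\frac{x^\circ}{\phi(x^\circ)^3}>0 .
\end{equation}
Let $R_1(q)=\phi(x)^2$, where $x$ solves $h(x)=K^\circ\phi(x)^2+q$. The second kind of neuron receives an additional constant drive $I^\circ>0$, and its output is $R_2(q)=\psi(I^\circ+q)$.

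Put $r_j(t)=R_j(e^{2t})$ and $\rho_j=\widehat{r_j'}$, where $\widehat u(\xi)=\int u(t)e^{-i\xi t}dt$.

\begin{lemma}\label{fourier}
The constant $I^\circ$ can be chosen so that, for all real $\xi$ and $j=1,2$,
\[
|\rho_j(\xi)|+|\rho_j'(\xi)|\le Ce^{-\alpha|\xi|},\qquad
|\rho_1(\xi)|^2+|\rho_2(\xi)|^2\ge\frac{e^{-2\alpha|\xi|}}{C(1+|\xi|)} .
\]
\end{lemma}
\begin{proof}
The function $r_1$ has exactly one singularity on the line $\im t=\alpha$, and this determines the decay of $\rho_1$. See Appendix A.
\end{proof}

Fix such an $I^\circ$. Let $\cC_d$ be the set of functions on $\R^d$ of the form
\begin{equation}\label{cone}
H(t)=H_0+\sum_{j=1}^2\int R_j\big(\lambda_1e^{2t_1}+\dots+\lambda_de^{2t_d}\big)\,d\mu_j(\lambda),
\end{equation}
where $H_0\ge0$ and the $\mu_j$ are finite positive measures on $(0,\infty)^d$. This is a convex cone of bounded $C^1$ functions. It is closed under convolution with nonnegative integrable functions. Its elements describe drives produced by a continuum of neurons, but finitely many neurons suffice for our purpose.

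\begin{lemma}\label{network}
Let $\kappa>0$ and $H_l,Y_l\in\cC_d$ for $l=1,\dots,d$. Suppose that the map with components
\[
F_l(t)=H_l(t)-\kappa\psi(Y_l(t))-f(t_l)
\]
has $M$ zeros in $(-\infty,0)^d$ at which $DF$ is symmetric and negative definite. Then some network with at most $2d(d+1)M+2d+1$ neurons has at least $M$ exponentially stable equilibria. It has exactly $d$ anti-Hebbian synapses, each of strength $\kappa$. All its decay rates equal $1$, except that the $d$ targets are slow.
\end{lemma}
\begin{proof}
Richter's theorem \cite{richter} states that the integrals of $k$ integrable functions against a positive measure are reproduced by a positive measure with at most $k$ atoms. So we may replace each of the $2d$ functions $H_l,Y_l$ by one with at most $(d+1)M$ atoms in \eqref{cone}, without changing its values and gradients at the $M$ zeros.

Take $d$ targets and one neuron without incoming synapses. The latter has output $1/4$ and supplies all constant drives. For each atom $\lambda$, add a neuron of the corresponding kind with a Hebbian synapse of strength $\lambda_l$ from each target $l$. For each $l$, add a relay neuron with Hebbian drive $Y_l$, and hence with output $\psi(Y_l)$. Give target $l$ the Hebbian drive $H_l$ and an anti-Hebbian synapse of strength $\kappa$ from relay $l$. At the $M$ zeros, the reduced map \eqref{F} of this network has the same value and derivative as $F$. Lemma \ref{slow} completes the proof.
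\end{proof}

It remains to choose $H_l$ and $Y_l$. The difficulty is that the whole negative part of a drive must pass through one nonlinear neuron. We remove the resulting distortion on a chosen set $\{\Omega=1\}$. We need two cases:
\begin{equation}\label{cases}
d=1,\ \ \alpha<\sigma\le1;\qquad\qquad d=2,\ \ \sigma=\pi/2 .
\end{equation}
Call a function \emph{admissible} if it is real on $\R^d$ and holomorphic in a neighborhood of the tube $\{t\in\mathbb C^d:\max_l|\im t_l|\le\sigma\}$. For $L\ge2$, put $m(t)=\prod_l\sech(t_l/L)$.

\begin{lemma}\label{drive}
There is an absolute constant $C_1$ such that the following holds in both cases \eqref{cases}. Let $A,N\ge1$, and let $\Omega,G$ be admissible, with
\[
|\Omega(t)|\le A\,m(\re t),\qquad|\Omega(t)G(t)|\le N\,m(\re t)
\]
on the tube. For every $\kappa\ge C_1ANL^{2d}(\sigma-\alpha)^{-5}$, there are $H,Y\in\cC_d$ and an admissible $W$ such that, on $\R^d$,
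\begin{equation}\label{identity}
\frac\kappa4+H-\kappa\psi(Y)=G+(\Omega-1)W .
\end{equation}
\end{lemma}
\begin{proof}
We use Lemma \ref{fourier} to find an element of $\cC_d$ that stays in the cone under small holomorphic perturbations. A small multiple of it serves as $Y$. See Appendix B.
\end{proof}

\subsection{One anti-Hebbian synapse}
In the proof of Theorem \ref{upper}, zeros are least constrained midway between the two ends, at rates of order $\kappa^{-1/2}$. We place the equilibria close to that scale.

\begin{theorem}\label{lower}
For every sufficiently large $\kappa$, there are an integer $M\ge\kappa^\gamma/(\log\kappa)^{22}$ and a network of at most $4M+3$ neurons with at least $M$ exponentially stable equilibria. The network has exactly one anti-Hebbian synapse, of strength $\kappa$. All decay rates equal $1$, except that the target is slow.
\end{theorem}
\begin{proof}
Let $L$ be large, and put
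\[
\sigma=\alpha+1/L,\qquad\nu=\pi/(2\sigma),\qquad M=\lfloor e^{\nu L}/2\rfloor .
\]
Then $\nu\ge2\gamma-C/L\ge2$, so $M\ge C^{-1}e^{2\gamma L}$. Choose $\tau_1<\dots<\tau_{2M}$ in $[-L-1,-L]$, and set
\[
B(t)=\prod_{k=1}^{2M}\tanh\frac{\nu(t-\tau_k)}2,\qquad\Omega=1-B .
\]
On the strip $|\im t|\le\sigma$, each factor is $(w-1)/(w+1)$ with $w=e^{\nu(t-\tau_k)}$ and $\re w\ge0$. It has modulus at most $1$, lies within $2/|w|$ of $1$, and lies within $2|w|$ of $-1$. The number of factors is even, so with $s=\re t$ we get
\begin{equation}\label{Omega}
|\Omega(t)|\le2\min\big\{1,\ e^{-\nu s},\ e^{\nu(s+2L+1)}\big\}\le2e^3m(s).
\end{equation}
For real $u\ge0$ we have $B(u)\ge(1-2e^{-\nu L})^{2M}\ge1/16$.

We now interpolate $f$ at the points $\tau_k$ by a function that is bounded on the whole strip, using a formula of Hermite type (cf.\ \cite{walsh}). For $t<0$,
\[
f(t)=te^{-t}+\int_0^\infty\frac{du}{e^u-e^t}.
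\]
Define
\[
G(t)=te^{-t}\,\Omega(t)+\int_0^\infty\frac{B(u)-B(t)}{B(u)\,(e^u-e^t)}\,du .
\]
The singularity at $t=u$ is removable. So $G$ is admissible, and $G(\tau_k)=f(\tau_k)$.

By the first bound in \eqref{Omega}, the first term of $G$ is at most $CLe^{2L}$ in modulus on the strip. For the second term, Schwarz's lemma gives $|B(u)-B(t)|\le2\min\{1,|t-u|/\sigma\}$, while $|e^u-e^t|\ge C^{-1}e^u\min\{1,|t-u|\}$. The integrand is thus bounded by $Ce^{-u}$, and $|G|\le CLe^{2L}$.

Lemma \ref{drive} now applies with $A=2e^3$, $N=CLe^{2L}$ and $\kappa=C_2L^8e^{2L}$, for an absolute constant $C_2$. Every large $\kappa$ has this form with $L\le\log\kappa$. Since $8\gamma<22$, for large $\kappa$ we have
\[
M\ge C^{-1}\kappa^\gamma L^{-8\gamma}\ge\kappa^\gamma/(\log\kappa)^{22}.
\]

By \eqref{identity}, the function $F_0=\kappa/4+H-\kappa\psi(Y)-f$ is analytic on $(-\infty,0)$ and vanishes at every $\tau_k$. It is not identically zero, because $f$ is unbounded. In each of the $2M-1$ gaps $(\tau_k,\tau_{k+1})$, choose a point where $F_0\ne0$. At least $M$ of these values share a sign. Add to $F_0$ a small constant $\delta$ of the opposite sign, with $|\delta|<\kappa/4$ and with $-\delta$ a regular value of $F_0$. In each of those $M$ gaps, $F_0+\delta$ changes sign in both directions, so it has a zero with negative derivative. Since $\kappa/4+\delta+H\in\cC_1$, Lemma \ref{network} gives the network.
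\end{proof}

Theorems \ref{upper} and \ref{lower} give the first part of \eqref{main}. In particular, the least strength at which one anti-Hebbian synapse can sustain $M$ stable equilibria is $M^{1/\gamma+o(1)}$, where $1/\gamma\approx0.366$.

\subsection{Two anti-Hebbian synapses}
With one target, the zeros of $F$ are isolated. With two targets, $F$ can vanish on a closed curve. An arbitrarily small perturbation then breaks the curve into as many stable equilibria as we wish.

\begin{theorem}\label{two}
There is an absolute constant $\kappa_2$ such that, for every $\kappa\ge\kappa_2$ and every integer $M\ge1$, some network of at most $12M+5$ neurons has at least $M$ exponentially stable equilibria and exactly two anti-Hebbian synapses, both of strength $\kappa$. All decay rates equal $1$, except that the two targets are slow.
\end{theorem}
\begin{proof}
Take $d=2$, $\sigma=\pi/2$ and $L=2$. Put
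\[
z_l=t_l+3,\qquad\omega=z_1^2+z_2^2-1,\qquad\Omega=(1+\omega)e^{-\omega}.
\]
The real circle $\omega=0$ lies in $\{t_1,t_2<0\}$, and near it $\Omega=1+O(\omega^2)$. On the tube, $\Omega$ has Gaussian decay in $\re t$.

We first match $f(t_l)$ along the circle by an admissible function. The function $f(-3+z)$ is holomorphic for $\re z<3$ and grows at most linearly on $|\re z|\le\frac52$. Splitting it into even and odd parts gives
\[
f(-3+z)=f_0(z^2)+zf_1(z^2),
\]
with $f_0,f_1$ holomorphic on $\{z^2:|\re z|<3\}$. If $|\im w|\le\pi/2$ and $z^2=1-w^2$, then
\[
(\re z)^2=\tfrac12\big(|z^2|+\re z^2\big)\le1+(\im w)^2<4 .
\]
Hence
\[
G_1^0=\sum_{k=0}^1z_1^k\Big(f_k(1-z_2^2)+\omega f_k'(1-z_2^2)\Big)
\]
is admissible. By Cauchy's estimate it has polynomial growth on the tube. Since $z_1^2=1-z_2^2+\omega$, Taylor's formula gives $G_1^0=f(t_1)+O(\omega^2)$ near the circle. Define $G_2^0$ by exchanging the variables.

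Let $P_M$ be the polynomial that equals $\im(z_1+iz_2)^M$ for real $z_1,z_2$, and let $V=\omega^2+\delta P_M^2$ with $\delta>0$. There are $2M$ points on the circle where $P_M=0$. At each of them $\nabla\omega$ and $\nabla P_M$ are linearly independent, so $V$ has a nondegenerate minimum there.

Put $G_l=G_l^0-\partial V/\partial t_l$. Only the term $\delta\,\partial(P_M^2)/\partial t_l$ depends on $M$. Choose $\delta$ so small that its product with $\Omega$ is bounded by $m(\re t)$ on the tube. Then the hypotheses of Lemma \ref{drive} hold for $G_1$ and $G_2$, with $A$ and $N$ independent of $M$. So for all $\kappa$ above an absolute constant, there are $H_l,Y_l\in\cC_2$ with
\[
\frac\kappa4+H_l-\kappa\psi(Y_l)-f(t_l)=-\frac{\partial V}{\partial t_l}+O(\omega^2),\qquad l=1,2,
\]
near the circle. The error term and its gradient vanish on the circle. Apply Lemma \ref{network} to $M$ of the minima of $V$.
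\end{proof}

\section{Conclusions}
In the model \eqref{model}, Hebbian synapses alone cannot create a second equilibrium, but they greatly amplify the effect of a few anti-Hebbian ones. A single anti-Hebbian synapse can cause multistability at a strength about $265$ times below the two-neuron threshold of \cite{gong}. Its capacity is nevertheless finite, however large the network, and grows with the exponent $\gamma\approx2.7327$. Further synapses onto the same neuron obey the same bound in terms of their total strength. Two sufficiently strong synapses onto different neurons obey no bound that is independent of the network size.

These are extremal results. We give no lower bound on the basins, convergence rates or parameter tolerances of the constructed equilibria. The constructions use directed wiring and slow targets, so they leave open the capacity under symmetric wiring or equal decay rates. The exact power of $\log\kappa$ in \eqref{main} and the least possible $\kappa_2$ are also open.

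\section*{Appendix}
\subsection*{A. Proof of Lemma \ref{fourier}}
\begin{proof}
The state $x(q)$ of either auxiliary neuron is a fixed point of
\[
T_q(x)=\phi(x)\big(K\phi(x)^2+I+q\big),
\]
with $(K,I)=(K^\circ,0)$ or $(0,I^\circ)$. By Lemma \ref{sector}, $x(q)$ is holomorphic on $S_{2\alpha}$. For such $q$, the map $T_q$ sends $\overline{S_{3\alpha}}$ into a bounded subset of $S_{3\alpha}$. By Schwarz's lemma, $x(q)$ is its only fixed point there.

\emph{Behavior at the ends.} By the implicit function theorem, $x(q)$ is holomorphic near $q=0$. For $|\arg q|\le\pi/3$ and $|q|$ large, $T_q$ is a contraction of the unit disc centered at $K+I+q$. This continues $x(q)$ to that region, with $1-\phi(x(q))=O(e^{-|q|/2})$. So $r_j'$ is holomorphic and decays exponentially in the region where $|\im t|\le\frac12$ and $|\re t|$ is large.

\emph{Regular boundary points.} Let $q\ne0$ and $\arg q=2\alpha$. For $x\in\overline{S_{3\alpha}}$, the factor $K\phi(x)^2+I+q$ is nonzero and has argument in $(-2\alpha,2\alpha]$. The value $2\alpha$ is possible only if $I=0$. By Lemma \ref{sector}, $T_q(x)\in S_{3\alpha}$ unless $I=0$ and $x=x^\circ$. In particular, $T_q$ is a self-map of $S_{3\alpha}$ with bounded image.

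Every limit point of $x(q')$, as $q'\to q$ within $S_{2\alpha}$, is a fixed point of $T_q$ in the closed sector. If it is interior, then $|T_q'|<1$ there by Schwarz's lemma. The implicit function theorem and the uniqueness above then continue $x(\cdot)$ holomorphically across $q$. If it is not interior, then it equals $x^\circ$ and the neuron is of the first kind. In that case $q=g(x^\circ)$, where $g=h-K^\circ\phi^2$.

\emph{The singular point.} From \eqref{Kcirc} we compute
\[
g'(x^\circ)=0,\qquad q^\circ:=g(x^\circ)=\frac{3\eta^\circ-1}{2\eta^\circ}\,\frac{x^\circ}{\phi(x^\circ)} .
\]
So $\arg q^\circ=2\alpha$. Since $x-T_q(x)=\phi(x)(g(x)-q)$, the map $T_{q^\circ}$ fixes $x^\circ$ with derivative $1$.

We use the boundary Schwarz lemma \cite{osserman}. If a holomorphic self-map $\Phi$ of the unit disc fixes $0$ and is holomorphic at a boundary fixed point, its derivative there has modulus at least $2/(1+|\Phi'(0)|)$. This exceeds $1$ unless $\Phi$ is a rotation. Transferring the statement to the sector shows that $T_{q^\circ}$ has no interior fixed point. Hence $x(q')\to x^\circ$ as $q'\to q^\circ$.

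Let $\ell\ge2$ be the order of the zero of $g-q^\circ$ at $x^\circ$. Write $q^\circ=e^{2t^\circ}$ with $\im t^\circ=\alpha$. Inverting $g$ locally, and using $(\phi^2)'(x^\circ)\ne0$, we obtain a convergent Puiseux series
\[
r_1(t)=\sum_{k\ge0}\beta_k(t-t^\circ)^{k/\ell},\qquad\beta_1\ne0 .
\]

\emph{The transforms.} By compactness, there is $\delta>0$ such that $r_2$ continues to $0\le\im t\le\alpha+\delta$, and $r_1$ continues to this strip slit along $[t^\circ,t^\circ+i\delta]$. The jump of $r_1'$ across the slit at $t^\circ+iy$ is $\beta y^{1/\ell-1}(1+O(y^{1/\ell}))$, with $\beta\ne0$.

By conjugate symmetry it is enough to consider $\xi\le0$. Move the contour to $\im t=\alpha+\delta$, going around the slit. The horizontal part contributes $O(e^{-(\alpha+\delta)|\xi|})$, and the slit contributes $O(e^{-\alpha|\xi|})$. The same holds with $-itr_j'(t)$ in place of $r_j'(t)$. This proves the upper bounds. Integrating the jump against $e^{-|\xi|y}$ gives
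\[
|\rho_1(\xi)|\sim|\beta|\,\Gamma(1/\ell)\,|\xi|^{-1/\ell}e^{-\alpha|\xi|}\qquad(|\xi|\to\infty).
\]
This proves the lower bound for $|\xi|\ge\xi_0$, where $\xi_0$ does not depend on $I^\circ$.

Finally, by \eqref{psi} and dominated convergence,
\[
e^{I^\circ}\rho_2(\xi)=\int_0^\infty q^{-i\xi/2}e^{I^\circ}\psi'(I^\circ+q)\,dq\ \longrightarrow\ 2\Gamma(1-i\xi/2)
\]
uniformly in $\xi$ as $I^\circ\to\infty$. The limit has no zeros. So we can fix $I^\circ$ such that $\rho_2$ does not vanish on $[-\xi_0,\xi_0]$.
\end{proof}

\subsection*{B. Proof of Lemma \ref{drive}}
\begin{proof}
\emph{Step 1: differences of elements of $\cC_1$.} Let $E$ be a real function on $\R$ whose derivative is a Schwartz function. Put $\chi=\widehat{E'}$, and suppose that
\[
\mathcal N(E):=\|E\|_\infty+\big\|(1+|\xi|)e^{\alpha|\xi|}(|\chi|+|\chi'|)\big\|_{L^2}<\infty .
\]
Define real functions $u_1,u_2$ by
\[
\widehat{u_j}=\frac{\chi\,\overline{\rho_j}}{|\rho_1|^2+|\rho_2|^2}.
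\]
By Lemma \ref{fourier}, the factor multiplying $\chi$ and its derivative are bounded by $C(1+|\xi|)e^{\alpha|\xi|}$. Hence $\|u_j\|_{L^1}\le C\|\widehat{u_j}\|_{H^1}\le C\mathcal N(E)$. We have $E'=\sum_jr_j'*u_j$, so $E$ is a constant plus $\sum_jr_j*u_j$. Splitting the constant and the $u_j$ into positive and negative parts writes $E$ as a difference of two elements of $\cC_1$, each bounded by $C\mathcal N(E)$.

\emph{Step 2: a kernel.} For $d=1$, let $k(t)=\sech(\pi t/2\sigma)$. Then $\widehat k=2\sigma\sech(\sigma\xi)$, so $\mathcal N(k)\le C(\sigma-\alpha)^{-5/2}$.

For $d=2$, let $k(t)=\sech^2t_1\,\sech^2t_2$. Step 1 applies to $E(t)=\exp(-e^{2t})$, because $\chi=-\Gamma(1-i\xi/2)$ and its derivative decay at the exponential rate $\pi/4>\alpha$. So, for $q>0$, the function $e^{-q}$ is a constant plus a mixture of the functions $R_j(\lambda q)$ with finite signed measures. Substitute this into the identity
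\[
k(t)=16\int_{(0,\infty)^2}(1-\lambda_1)(1-\lambda_2)\,e^{-\lambda_1-\lambda_2}\,e^{-(\lambda_1e^{2t_1}+\lambda_2e^{2t_2})}\,d\lambda .
\]
In both cases we conclude that
\[
k=\Psi^+-\Psi^-,\qquad\Psi^\pm\in\cC_d,\qquad\|\Psi^\pm\|_\infty\le C(\sigma-\alpha)^{-5/2}.
\]

\emph{Step 3: perturbations that stay in the cone.} Let $E$ be admissible, with $|E(t)|\le m(\re t)$ on the tube. Define, for $d=1$ and $d=2$ respectively,
\[
u(s)=\frac{E(s+i\sigma)+E(s-i\sigma)}{4\sigma},\qquad
u(s)=\frac1{4\pi^2}\int_{[-\pi/2,\pi/2]^2}E(s+iy)\,dy .
\]
Then $u$ is real and $|u|\le2m$. The transform of $E(\cdot+iy)$ is $e^{-y\cdot\xi}\widehat E(\xi)$, and that of $\sech^2$ is $\pi\xi/\sinh(\pi\xi/2)$. Comparing transforms gives $E=k*u$ in both cases.

Put $U=2(\Psi^++\Psi^-)*m\in\cC_d$. It follows that
\begin{equation}\label{interior}
U+E=\Psi^+*(2m+u)+\Psi^-*(2m-u)\in\cC_d .
\end{equation}
Since $\sigma/L\le\pi/4$, we have $|m(t)|\le2m(\re t)$ on the tube. So $U$ is admissible, and on the tube $|U|\le U_0:=CL^d(\sigma-\alpha)^{-5/2}$. We take $C$ large enough that $U_0\ge1$.

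\emph{Step 4: the relay.} By \eqref{psi}, there is $C_3$ such that $\psi$ is holomorphic on the disc $|y|<1/C_3$ and satisfies $|\psi(y)-\frac14-\frac y8|\le C_3|y|^2$ there. Set
\[
\theta=\frac1{16C_3AU_0^2},\qquad Y=\theta U,\qquad\Delta=\psi(Y)-\frac14-\frac Y8 .
\]
Then $Y\in\cC_d$, the function $\Delta$ is admissible, and $|\Delta|\le\theta/(16A)$ on the tube. Suppose that $\kappa\ge16N/\theta$, which is the assumption of the lemma for a suitable $C_1$. Then
\[
E=\frac8\theta\,\Omega\Big(\Delta+\frac G\kappa\Big)
\]
is admissible and satisfies $|E(t)|\le m(\re t)$. By \eqref{interior},
\[
H:=\frac{\kappa\theta}8(U+E)=\frac{\kappa Y}8+\Omega\,(\kappa\Delta+G)
\]
belongs to $\cC_d$. Therefore $\kappa/4+H-\kappa\psi(Y)=\Omega(\kappa\Delta+G)-\kappa\Delta$. This is \eqref{identity} with $W=G+\kappa\Delta$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{gong} L. Gong, X. Chen, and S. Ching, ``Strong anti-Hebbian plasticity alters the convexity of network attractor landscapes,'' arXiv:2312.14896, 2023.
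\bibitem{dong} D. W. Dong and J. J. Hopfield, ``Dynamic properties of neural networks with adapting synapses,'' \emph{Network: Computation in Neural Systems}, vol.~3, 1992.
\bibitem{kozachkov} L. Kozachkov, M. Lundqvist, J.-J. Slotine, and E. K. Miller, ``Achieving stable dynamics in neural circuits,'' \emph{PLoS Computational Biology}, vol.~16, 2020.
\bibitem{centorrino} V. Centorrino, F. Bullo, and G. Russo, ``Modeling and contractivity of neural-synaptic networks with Hebbian learning,'' arXiv:2204.05382, 2022.
\bibitem{clark} D. G. Clark and L. F. Abbott, ``Theory of coupled neuronal-synaptic dynamics,'' \emph{Physical Review X}, vol.~14, 021001, 2024.
\bibitem{avram} F. Avram, ``Threshold networks: Global convergence, arbitrary multistability, and cusp bifurcations,'' arXiv:2611.41786, 2026.
\bibitem{lemmens} B. Lemmens and R. Nussbaum, \emph{Nonlinear Perron--Frobenius Theory}. Cambridge University Press, 2012.
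\bibitem{sittoni} P. Sittoni and F. Tudisco, ``Subhomogeneous deep equilibrium models,'' arXiv:2403.00720, 2024.
\bibitem{angeli} D. Angeli and E. D. Sontag, ``Multi-stability in monotone input/output systems,'' \emph{Systems \& Control Letters}, vol.~51, 2004.
\bibitem{enciso} G. Enciso and E. D. Sontag, ``Monotone systems under positive feedback: Multistability and a reduction theorem,'' \emph{Systems \& Control Letters}, vol.~54, 2005.
\bibitem{fefferman} C. Fefferman, ``Reconstructing a neural net from its output,'' \emph{Revista Matem\'atica Iberoamericana}, vol.~10, 1994.
\bibitem{vlacic} V. Vla\v{c}i\'c and H. B\"olcskei, ``Neural network identifiability for a family of sigmoidal nonlinearities,'' arXiv:1906.06994, 2019.
\bibitem{irie} B. Irie and S. Miyake, ``Capabilities of three-layered perceptrons,'' in \emph{Proc. IEEE International Conference on Neural Networks}, 1988.
\bibitem{kokotovic} P. Kokotovi\'c, H. K. Khalil, and J. O'Reilly, \emph{Singular Perturbation Methods in Control: Analysis and Design}. SIAM, 1999.
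\bibitem{richter} H. Richter, ``Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten,'' \emph{Bl\"atter der Deutschen Gesellschaft f\"ur Versicherungsmathematik}, vol.~3, 1957.
\bibitem{walsh} J. L. Walsh, \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}. American Mathematical Society, 1935.
\bibitem{osserman} R. Osserman, ``A sharp Schwarz inequality on the boundary,'' \emph{Proceedings of the American Mathematical Society}, vol.~128, 2000.
\end{thebibliography}

\end{document}
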